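\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{r_{\mathrm{det}}}
\newcommand{\rr}{r_{\mathrm{ran}}}

\begin{document}

\title{Tight Maximum-Cost Bounds for Connecting Regions Under Disruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An obstacle cuts a line segment into two regions. A planner reconnects them by a pathway that costs $k\in[0,1)$ per unit length to travel, using locations reported by the agents. Chan, Lin, Qin and Wang introduced this problem and left gaps between their upper and lower bounds for the maximum cost. We close these gaps. For every position and length of the obstacle, we determine the best approximation ratios of deterministic and of randomized strategyproof mechanisms, provided that both regions are occupied and the longer one has at least two agents. For a point obstacle in its worst position, the deterministic ratio is $2(1+k)/(1+k+k^2+\sqrt{k-k^3+k^4})$. The randomized ratio is $4/(3+k)$ for $k\le 1/3$ and $8(1+k)/(7+4k+5k^2)$ for $k>1/3$. Our randomized mechanism is group strategyproof, as is our optimal deterministic mechanism when $k\le1/3$. When $k>1/3$, the latter is not a generalized median mechanism, which refutes a previously stated characterization.
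\end{abstract}

\section{Introduction}

When a flood or a construction site closes part of a road, the people on either side need another way across. Each of them would like the new pathway to begin near home, so a planner who asks where they live has to expect strategic answers. The planner may also want to keep the longest trip short. We ask how well this can be done when nobody is allowed to profit from a false report.

Chan, Lin, Qin and Wang \cite{CLQW} model the road as $[0,1]$ and the obstacle as $[o,o+L]$. A pathway $(a,b)$ over the obstacle costs $k(b-a)$ to cross, and each agent uses it to reach the far end of the opposite region. They show that the social cost can be minimized exactly by a group strategyproof mechanism.

Their bounds for the maximum cost do not meet. The deterministic mechanism \textsc{TwoExtreme} has ratio $\frac{2-2(1-k)L}{1+k-(1-k)L}$. For $L=0$ it is improved by \textsc{TwoExtremeRestrict}, against an analytic lower bound of $\frac{2}{1+\sqrt k}$ and a larger numerical estimate. For randomized mechanisms and $L=0$, they place the best ratio between $\frac{6+6k}{5+7k}$ and $\max\{\frac{4-2k}{3-k},\frac{1+k}{1+k^2}\}$. Narrowing these gaps is their first open problem.

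\subsection{Our Contribution}

We find the optimal deterministic and randomized ratios for every $k\in[0,1)$, $o$ and $L$. As in the maximum-cost analysis of \cite{CLQW}, both regions are assumed to be occupied. The lower bounds also need two agents in the longer region. They do not need anonymity.

For deterministic mechanisms, the optimal ratio is the number $\rd$ defined by \eqref{eq:caps} and \eqref{eq:rdet} (Theorems~\ref{thm:du} and~\ref{thm:dl}). It is attained by \textsc{CapAndShift}, which is strategyproof for all $k$ and group strategyproof for $k\le\frac13$. For $k>\frac13$ it lets reports from one region move the endpoint in the other. This contradicts the characterization stated in \cite{CLQW}, on which the numerical lower bound of that paper relies (Remark~\ref{rem:char}). Our lower bounds use no characterization, and the deterministic one confirms the numerical values. For $k>\frac13$ we also give a deterministic group strategyproof mechanism whose guarantee at $L=0$ is better than that of \textsc{TwoExtremeRestrict}. We do not claim that this last mechanism is optimal.

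For randomized mechanisms, the optimal ratio is the number $\rr$ in \eqref{eq:rran}. It is attained by the group strategyproof mechanism \textsc{RandThreeEdge} (Theorems~\ref{thm:ru} and~\ref{thm:rl}). Table~\ref{tab} compares the results for $L=0$.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{2}{c}{Deterministic} & \multicolumn{2}{c}{Randomized}\\
$k$ & analytic bounds of \cite{CLQW} & exact & bounds of \cite{CLQW} & exact\\
\midrule
0    & $[2,\,2]$         & 2     & $[1.200,\,1.333]$ & 1.333\\
0.1  & $[1.519,\,1.607]$ & 1.544 & $[1.158,\,1.310]$ & 1.290\\
0.25 & $[1.333,\,1.458]$ & 1.388 & $[1.111,\,1.273]$ & 1.231\\
0.5  & $[1.172,\,1.282]$ & 1.244 & $[1.059,\,1.200]$ & 1.171\\
0.75 & $[1.072,\,1.133]$ & 1.123 & $[1.024,\,1.120]$ & 1.093\\
\bottomrule
\end{tabular}
\caption{Best strategyproof ratios for the maximum cost, for $L=0$ and the worst $o$.}
\label{tab}
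\end{table}

\paragraph{Organization.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:max} proves the matching bounds for an arbitrary obstacle. Section~\ref{sec:zero} derives closed forms for $L=0$ and compares them with the earlier bounds.

\subsection{Related Works}

\paragraph{Bridge-building.} Joining two polygons so as to minimize the longest path is a well-studied geometric problem \cite{CXZ,KS}. Strategic versions in which a bridge joins two parallel lines appear in \cite{QCWZ} and, more recently, in \cite{QWLFL,GLQF}. There the outcome is a single coordinate and agents travel to prelocated facilities, so those bounds do not apply here. To our knowledge, the bounds of \cite{CLQW} are the best previously known for the present model.

\paragraph{Mechanism design.} Approximate mechanism design without money goes back to Procaccia and Tennenholtz \cite{PT}, and Chan and Wang \cite{CW} applied it to adding a shortcut to a line. Generalized median mechanisms were characterized by Moulin \cite{M} and, in several dimensions, by Barber\`a, Gul and Stacchetti \cite{BGS}.

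We reuse several ideas. Capping the two reports nearest the obstacle, and randomizing between these reports and their halfway points, both come from \cite{CLQW}. The latter resembles the lottery over extremes and midpoint in \cite{PT}. Treating co-located agents as one agent is the partial group strategyproofness of Lu et al.\ \cite{LSWZ}.

\section{Model}\label{sec:model}

The parameters $k\in[0,1)$, $o\in(0,1)$ and $L\in[0,1-o)$ are public. Nonempty sets of agents $N_1$ and $N_2$ have private locations in $[0,o)$ and $(o+L,1]$, respectively. A mechanism maps the reports to an edge $(a,b)\in[0,o)\times(o+L,1]$, or to a distribution over edges. An agent located at $y$ has cost $|y-a|+k(b-a)+1-b$ if it is in $N_1$, and $|y-b|+k(b-a)+a$ if it is in $N_2$. Under a distribution, costs are taken in expectation.

Agents can report any location in their own region. A mechanism is \emph{strategyproof} if no agent can lower its cost by lying. It is \emph{group strategyproof} if no joint lie strictly lowers the cost of every member of the group. Let $MC$ be the largest agent cost under an edge, and let $OPT$ be its minimum over all edges. A mechanism is an \emph{$r$-approximation} if $\E[MC]\le r\cdot OPT$ on every profile.

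We use coordinates that treat the two regions alike. Put
\[
A=o,\qquad B=1-o-L,\qquad D=A+B=1-L,\qquad \lambda=1-k .
\]
By reflection, assume $A\ge B$. The \emph{position} of an agent is its distance from the outer end of its region. Thus left agents have positions $x\in[0,A)$ and right agents have positions $z\in[0,B)$. An edge is written $(u,v)=(a,1-b)$. With $y^+=\max(y,0)$, define for each edge
\[
s=\lambda(u+v),\qquad g(x)=s+2(x-u)^+,\qquad h(z)=s+2(z-v)^+ .
\]
A left agent has cost $k-x+g(x)$ and a right agent has cost $k-z+h(z)$. Agents therefore minimize $\E g(x)$ and $\E h(z)$. Both functions are nondecreasing and $2$-Lipschitz, and
\begin{equation}\label{eq:down}
g(y')=\max\{s,\ g(y)-2(y-y')\}\qquad\text{for } y'\le y,
\end{equation}
and likewise for $h$. Given a profile, $X$ is the largest left position, $Z$ is the largest right position, and $m$ is the smallest position among all agents.

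\section{Maximum Cost}\label{sec:max}

We first turn the approximation guarantee into a single inequality. We then treat deterministic and randomized mechanisms in turn.

\subsection{The Optimal Maximum Cost}

The value of $OPT$ below is that of \cite[Theorem~3]{CLQW}. We include a short proof because the same identity gives \eqref{eq:key}, which drives both lower bounds.

\begin{lemma}\label{lem:opt}
We have $MC=k+s+\max\{-m,X-2u,Z-2v\}$ and $OPT=k+\frac\lambda2(X+Z)-km$. Moreover, every edge satisfies
\begin{equation}\label{eq:key}
\lambda(X+Z)\le ks+\tfrac\lambda2\, g(X)+\tfrac\lambda2\, h(Z).
\end{equation}
\end{lemma}
\begin{proof}
A left agent has cost $k+s+\max\{-x,x-2u\}$, and similarly on the right. This gives $MC$. Averaging the three entries of the maximum with weights $k,\frac\lambda2,\frac\lambda2$ gives $MC\ge k+\frac\lambda2(X+Z)-km$, with equality at $(u,v)=(\frac{X+m}2,\frac{Z+m}2)$. Finally, the right side of \eqref{eq:key} is at least $s+\lambda(X-u)+\lambda(Z-v)=\lambda(X+Z)$.
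\end{proof}

For a target ratio $r$, write
\[
\alpha=\frac{r\lambda}2,\qquad \kappa=rk,\qquad \beta=(r-1)k,\qquad R(X,Z)=\beta+\alpha(X+Z).
\]
By Lemma~\ref{lem:opt}, a mechanism is an $r$-approximation if and only if, on every profile,
\begin{equation}\label{eq:apx}
\E\big[s+\max\{-m,\,X-2u,\,Z-2v\}\big]\le R(X,Z)-\kappa m .
\end{equation}
We have $g(\frac{X+m}2)=s+m+\max\{-m,X-2u\}$ and $g(X)=s+X+\max\{-X,X-2u\}$. Hence \eqref{eq:apx} implies
\begin{align}
\E g\big(\tfrac{X+m}2\big),\ \E h\big(\tfrac{Z+m}2\big)&\le R(X,Z)+(1-\kappa)m,\label{eq:mid}\\
\E g(X)-X,\ \E h(Z)-Z&\le R(X,Z)-\kappa m.\label{eq:top}
\end{align}

For the lower bounds, assume $|N_1|\ge2$. Split $N_1$ into nonempty blocks 1 and 2, and let block 3 be $N_2$. For $x\le X$, let $\langle x,X,Z\rangle$ be the profile in which the three blocks are at $x$, $X$ and $Z$. Under a strategyproof mechanism, no block gains by a common misreport \cite{LSWZ}. Indeed, change the reports of its members one at a time. No step lowers the cost of the member who moves, and all members have the same cost.

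\subsection{Deterministic Mechanisms}

Let $I=[1,\frac2{1+k}]$. For $r\in I$ we have $\alpha+\kappa\le1$, $\alpha\le\lambda$, $\kappa\le 2k$ and $\kappa<1$. Define the \emph{caps} $u_0,v_0$ by
\begin{equation}\label{eq:caps}
(2-\alpha)u_0=(1-\alpha)A+\kappa\min(v_0,A),\qquad
(2-\alpha)v_0=(1-\alpha)B+\kappa\min(u_0,B).
\end{equation}
This is the fixed-point equation of a contraction from $[0,A]\times[0,B]$ into $[0,A)\times[0,B)$. The solution is therefore unique and continuous in $r$. Also $v_0\le u_0$, since if $v_0>u_0$ then the first right side would be at least the second.

Let $\rd$ be the least $r\in I$ such that
\begin{equation}\label{eq:rdet}
(\lambda-\alpha)(u_0+v_0)\le\beta .
\end{equation}
It exists because $u_0+v_0\le 1$ and $\lambda-\alpha=\beta$ at $r=\frac2{1+k}$.

Our mechanism truncates $X$ and $Z$ at the caps. When $k>\frac13$, moving all agents toward the obstacle can make $OPT$ smaller. To keep up with this, the mechanism pushes both endpoints beyond their caps when both $X$ and $Z$ exceed them.

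\begin{mechanism}[\textsc{CapAndShift}]\label{mec:det}
Take $r=\rd$ and $\gamma=(\kappa-\alpha)^+$. Given a profile, let $\xi=(X-u_0)^+$ and $\zeta=(Z-v_0)^+$. If $k\le\frac13$, let $d_1=d_2=0$. Otherwise let $(d_1,d_2)$ solve
\begin{equation}\label{eq:shift}
d_1=\min\Big\{\xi,\frac{\gamma\zeta+\lambda d_2}{1+k}\Big\},\qquad
d_2=\min\Big\{\zeta,\frac{\gamma\xi+\lambda d_1}{1+k}\Big\}.
\end{equation}
Return $(u,v)=(\min(X,u_0)+d_1,\ \min(Z,v_0)+d_2)$.
\end{mechanism}

For $k\le\frac13$ we have $\gamma=0$, so \eqref{eq:shift} holds in that case too. For $k>\frac13$, the right sides of \eqref{eq:shift} form a contraction. Its fixed point is
\[
d_1=\min\Big\{\xi,\ \frac{(\gamma+\lambda)\zeta}{1+k},\ \frac{\gamma((1+k)\zeta+\lambda\xi)}{4k}\Big\},
\]
and $d_2$ is obtained by exchanging $\xi$ and $\zeta$.

\begin{theorem}\label{thm:du}
Mechanism~\ref{mec:det} is strategyproof and an $\rd$-approximation for the maximum cost. For $k\le\frac13$ it is group strategyproof.
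\end{theorem}

The proof uses three properties of the output. Neither they nor the proof of the theorem use $A\ge B$, so each statement also holds with the regions exchanged.

\begin{lemma}\label{lem:prop}
Let $P(Z)=(1+k)u_0-\lambda\min(Z,v_0)+\gamma(Z-v_0)^+$. Under Mechanism~\ref{mec:det}:
\begin{enumerate}
\item[(i)] $0\le u\le X$, and raising $X$ by $\varepsilon$ raises each of $u,v$ by an amount in $[0,\varepsilon]$;
\item[(ii)] $2u-s\le P(Z)$, with equality if $u<X$;
\item[(iii)] $s\le R(X,Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Note that $X=\min(X,u_0)+\xi$ and $0\le d_1\le\xi$. The pair $(d_1,d_2)$ is the limit of iterating \eqref{eq:shift} from $(0,0)$. Suppose $\xi$ grows by $\varepsilon'$. Since $\gamma+\lambda\le1+k$, induction shows that each coordinate of each iterate grows by an amount in $[0,\varepsilon']$. The claim follows.

(ii) We have $2u-s=(1+k)u-\lambda v$, and \eqref{eq:shift} gives $(1+k)d_1-\lambda d_2\le\gamma\zeta$. This proves the inequality. If $u<X$, then $d_1<\xi$. In that case $\min(X,u_0)=u_0$ and $(1+k)d_1-\lambda d_2=\gamma\zeta$.

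(iii) Adding $(1+k)d_1-\lambda d_2\le\gamma\zeta$ to its mirror image gives $2k(d_1+d_2)\le\gamma(\xi+\zeta)\le rk(\xi+\zeta)$. So $\lambda(d_1+d_2)\le\alpha(\xi+\zeta)$, which is also true when $k=0$. By \eqref{eq:rdet}, the sum $w=\min(X,u_0)+\min(Z,v_0)$ satisfies $\lambda w\le\beta+\alpha w$. Add these two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:du}]
\emph{Strategyproofness.} Let a left agent at $x$ misreport, and mark the new quantities with primes. The value $Z$ does not change. If $x>u$, then $u<X$, and (ii) gives
\[
g(x)=2x-P(Z)\le 2x-(2u'-s')\le g'(x).
\]
Now let $x\le u$, so that $g(x)=s$. If $X'\ge X$, then $g'(x)\ge s'\ge s$ by (i). If $X'<X$, then $x=X$, and (i) gives
\[
g'(x)\ge s'+2(X-u')\ge s-2\lambda(X-X')+2(X-X')\ge s .
\]

\emph{Group strategyproofness.} For $k\le\frac13$ the output is $(\min(X,u_0),\min(Z,v_0))$. We follow the argument of \cite{CLQW}, which works for any fixed caps. Suppose a joint lie lowers $u$ or $v$, say with $u-u'>0$ and $u-u'\ge v-v'$. Then an agent at $X$ is in the group, and $g'(X)-g(X)\ge(2-2\lambda)(u-u')\ge0$. If neither coordinate falls, then $s'\ge s$. Any left agent with $x>u$ sees $u'=u=u_0$, and similarly on the right, so nobody gains.

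\emph{Approximation.} We check \eqref{eq:apx}. By (iii), $s-m\le R(X,Z)-\kappa m$. By symmetry it remains to bound $s+X-2u$. If $u=X$, this is at most $s-m$. If $u<X$, it equals $X-P(Z)$ by (ii). Define
\[
Q(Z)=(1-\alpha)A-\beta-\alpha Z+\kappa\min(Z,A).
\]
By \eqref{eq:caps} and \eqref{eq:rdet}, $P(v_0)-Q(v_0)=\beta-(\lambda-\alpha)(u_0+v_0)\ge0$. The function $P$ has slope $-\lambda$ to the left of $v_0$ and slope $\gamma$ to the right. The slopes of $Q$ are $\kappa-\alpha$ and $-\alpha$, and both lie in $[-\lambda,\gamma]$. Hence $P\ge Q$ everywhere. Using $X\le A$ and $m\le\min(Z,A)$, we obtain
\[
X-P(Z)\le X-(1-\alpha)A+\beta+\alpha Z-\kappa\min(Z,A)\le R(X,Z)-\kappa m. \qedhere
\]
\end{proof}

The ratio of \textsc{TwoExtreme} is the solution of $(\lambda-\alpha)D=\beta$. Since $u_0+v_0<D$, the ratio $\rd$ is strictly smaller for every obstacle and every $k\in(0,1)$.

\begin{remark}\label{rem:char}
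Corollary~1 of \cite{CLQW} states that every anonymous strategyproof mechanism is a two-dimensional generalized median. Under such a mechanism $u$ cannot depend on the right agents, whose favorite edges all have $u=0$. Mechanism~\ref{mec:det} is a counterexample for $k>\frac13$. If $X>u_0$, it has $u=u_0$ at $Z=v_0$ and $u>u_0$ at $Z>v_0$. The theorem of \cite{BGS} invoked there concerns the full domain of multidimensional single-peaked preferences, and only a small part of that domain occurs in this model.

Corollary~2 of \cite{CLQW}, which is used for the computer-assisted lower bound, fails as well. At $\xi=\zeta>0$ we have $d_1=\gamma\xi/(2k)<\xi$, so $u<X$. Yet raising $X$ changes the output.
\end{remark}

We now show that $\rd$ cannot be improved. The following lemma takes the place of a characterization.

\begin{lemma}\label{lem:descent}
Fix a deterministic strategyproof mechanism and the reports of two blocks. When the remaining block is at $y\in[y_0,y_1]$ and reports truthfully, let $s(y)$ be the value of $s$, and let $G(y)$ be that block's value $g(y)$ or $h(y)$. Suppose that
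\[
s(y)\le M+(y-y_0)\ \text{ for all }y\in[y_0,y_1],\qquad G(y_1)\le M+2(y_1-y_0).
\]
Then $G(y_0)\le M$.
\end{lemma}
\begin{proof}
Suppose $G(y)\le M+2(y-y_0)$, and let $y'=(y+y_0)/2$. A block at $y'$ can report $y$, so \eqref{eq:down} gives
\[
G(y')\le\max\{s(y),\,G(y)-2(y-y')\}\le M+2(y'-y_0).
\]
Starting from $y_1$, we obtain points $y_j\to y_0$ with $G(y_j)\le M+2(y_j-y_0)$. A block at $y_0$ can report $y_j$, so $G(y_0)\le G(y_j)$. Let $j\to\infty$.
\end{proof}

\begin{theorem}\label{thm:dl}
If $A\ge B$, $|N_1|\ge2$ and $|N_2|\ge1$, then every deterministic strategyproof mechanism has approximation ratio at least $\rd$ for the maximum cost.
\end{theorem}
\begin{proof}
Suppose a strategyproof mechanism has ratio $r<\rd$. Then $r\in I$ and $\alpha<1$. We show that this $r$ satisfies \eqref{eq:rdet}, contradicting the minimality of $\rd$. Subscripts on $s,g,h$ indicate the reported profile.

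Let $u_0,v_0$ be the caps for $r$. Fix $\tau\in(0,1)$ and $A'\in(\tau A,A)$, and put
\[
X^*=\tau u_0,\qquad Z^*=\tau v_0,\qquad B'=\tau B,\qquad \eta=\tfrac12(1-\alpha)(A'-\tau A)>0 .
\]
The function $(2-\alpha)x-\kappa\min(x,Z^*)$ is increasing in $x$. By \eqref{eq:caps} and $v_0\le u_0<A$, its value at $X^*$ is $(1-\alpha)A'-2\eta$. Consequently
\begin{equation}\label{eq:step}
(2-\alpha)x'\le(1-\alpha)A'+\kappa\min(x,Z)\qquad\text{whenever } x\le X^*,\ x'\le x+\eta,\ Z\ge Z^*.
\end{equation}

\textbf{Step 1: moving block 1 from $0$ to $X^*$.} Fix $Z\in[Z^*,B']$. Call $x\in[0,X^*]$ \emph{good} if
\[
g_{x,X,Z}(x)\le R(X,Z)\qquad\text{for all }X\in[x,A'].
\]
The point $0$ is good, by \eqref{eq:mid} with $m=0$ and the monotonicity of $g$. Let $x$ be good and let $x\le x'\le\min(x+\eta,X^*)$. We claim that $x'$ is good.

Keep block 1 at $x$, and apply Lemma~\ref{lem:descent} to block 2 on $[x',A']$ with $M=R(x',Z)$. Since $x$ is good, $s_{x,y,Z}\le R(y,Z)\le M+(y-x')$. By \eqref{eq:top} and \eqref{eq:step},
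\[
g_{x,A',Z}(A')\le A'+R(A',Z)-\kappa\min(x,Z)\le M+2(A'-x').
\]
The lemma gives $g_{x,x',Z}(x')\le M$.

Now let $X\in[x',A']$. In $\langle x,X,Z\rangle$, block 2 can report $x'$, so $g_{x,X,Z}(X)\le M+2(X-x')$. In $\langle x',X,Z\rangle$, block 1 can report $x$. By \eqref{eq:down},
\[
g_{x',X,Z}(x')\le g_{x,X,Z}(x')\le\max\{s_{x,X,Z},\,M\}\le R(X,Z).
\]
This proves the claim. After finitely many steps we find that $X^*$ is good. In particular,
\begin{equation}\label{eq:good}
s_{X^*,X^*,Z}\le g_{X^*,X^*,Z}(X^*)\le R(X^*,Z)\qquad\text{for all }Z\in[Z^*,B'].
\end{equation}

\textbf{Step 2: moving block 3 from $B'$ to $Z^*$.} Keep blocks 1 and 2 at $X^*$, and apply Lemma~\ref{lem:descent} to block 3 on $[Z^*,B']$ with $M=R(X^*,Z^*)$. The first hypothesis follows from \eqref{eq:good}. For the second, \eqref{eq:top} and \eqref{eq:caps} give
\[
h_{X^*,X^*,B'}(B')\le B'+R(X^*,B')-\kappa\min(X^*,B')=M+2(B'-Z^*).
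\]
So $h(Z^*)\le M$ at the profile $\langle X^*,X^*,Z^*\rangle$. By \eqref{eq:good}, also $s\le g(X^*)\le M$ there. Now \eqref{eq:key} yields $\lambda(X^*+Z^*)\le M$, that is, $\tau(\lambda-\alpha)(u_0+v_0)\le\beta$. Letting $\tau\to1$ gives \eqref{eq:rdet}.
\end{proof}

If group strategyproofness is required for $k>\frac13$, one can drop the shift and use different caps.

\begin{proposition}\label{prop:gsp}
Let $k>\frac13$, $r\in I$ and $c=D\big(1-\frac{1-\kappa}{2-2\alpha}\big)$. If $(\lambda-\alpha)c\le\beta$, then there is a deterministic group strategyproof $r$-approximation for the maximum cost.
\end{proposition}
\begin{proof}
Let $\gamma=\kappa-\alpha>0$, and put
\[
u_1=\tfrac12\big(\alpha c+(1-\alpha)A+\gamma D/2\big),\qquad v_1=\tfrac12\big(\alpha c+(1-\alpha)B+\gamma D/2\big).
\]
Then $u_1+v_1=c$. Return $(\min(X,u_1),\min(Z,v_1))$. This is group strategyproof by the proof of Theorem~\ref{thm:du}.

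Since $(\lambda-\alpha)(u+v)\le\beta$, we have $s\le R(X,Z)$. As before, it remains to bound $s+X-2u$ when $u<X$. In that case $2u-s\ge2u_1-\lambda c\ge(1-\alpha)A+\gamma D/2-\beta$. Using $m\le D/2$ and $m\le Z$, we get $s+X-2u\le\beta+\alpha X-\gamma m\le R(X,Z)-\kappa m$.
\end{proof}

\subsection{Randomized Mechanisms}

Let $\theta=0$ if $k\le\frac13$, and $\theta=\min(B,A/3)$ if $k>\frac13$. Note that $\theta\le D/4$. Define
\begin{equation}\label{eq:rran}
\rr=\frac{8k+4\lambda D}{8k+\lambda\big[(3-k)D-2(3k-1)\theta\big]} .
\end{equation}
The denominator is positive and $\rr\ge1$. Rearranging shows that $r\ge\rr$ is equivalent to
\begin{equation}\label{eq:bal}
\beta\ \ge\ \lambda\Big(1-\frac{r(3-k)}4\Big)\frac D2+\frac{r\lambda(3k-1)}4\,\theta ,
\end{equation}
with equality at $r=\rr$.

The next mechanism draws one of three edges. Once $m$ passes a threshold, the first edge moves toward the obstacle. By itself this would tempt agents to understate $m$. The second edge therefore moves as well, by the amount that removes this incentive.

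\begin{mechanism}[\textsc{RandThreeEdge}]\label{mec:ran}
Take $r=\rr$. Let $\mu=A$ if $k\le\frac13$, and $\mu=\theta$ otherwise. Given a profile, let $t=\max(m,\mu)$ and
\[
X_0=\min\Big(X,\frac{A+\mu}2\Big),\qquad X_1=\min\Big(X,\frac{A+t}2\Big),\qquad X_2=\min\Big(X,\frac A2\Big).
\]
Define $Z_0,Z_1,Z_2$ in the same way from $Z$ and $B$, and let $\delta=X_1+Z_1-X_0-Z_0$. Return
\[
(u,v)=\begin{cases}
(X_1,\,Z_1)&\text{with probability }\omega=r\max\{k,\frac{1+k}4\},\\
(X_0/2+\delta,\ Z_0/2+\delta)&\text{with probability }\alpha,\\
(X_2,\,Z_2)&\text{with probability }\nu=1-\omega-\alpha .
\end{cases}
\]
\end{mechanism}

\begin{theorem}\label{thm:ru}
Mechanism~\ref{mec:ran} is group strategyproof and an $\rr$-approximation for the maximum cost.
\end{theorem}

We first check that $\nu\ge0$. For $k\le\frac13$, equality in \eqref{eq:bal} gives $\nu=2\beta/(\lambda D)\ge0$. For $k>\frac13$ we need $(1+k)r\le2$. Since $\theta\le D/4$, it suffices that $(1+k)(8k+4\lambda D)\le16k+\lambda(7-5k)D$. This reduces to $(9k-3)D\le8k$, which holds.

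Next, the definitions give $X_0\le X_1\le X$ and $m\le X_1$, the same for $Z$, and $0\le\delta\le t-\mu$. Suppose $\delta>0$. Then $\mu<t=m<B$, so $k>\frac13$ and $\mu=A/3$. Hence $X_0/2$ and $Z_0/2$ are at most $(A+\mu)/4=\mu$. We conclude that
\begin{equation}\label{eq:delta}
\delta>0\quad\Longrightarrow\quad \omega=\kappa,\qquad X_0/2+\delta\le m,\qquad Z_0/2+\delta\le m .
\end{equation}
In particular, all three edges are feasible and $\delta\le m$.

Finally, put $\bar u=(\omega+\frac\alpha2)X_0+\nu X_2$ and $\bar v=(\omega+\frac\alpha2)Z_0+\nu Z_2$. Since $X_2=\min(X_0,A/2)$, the value $\bar u$ is a strictly increasing function of $X_0$, and likewise $\bar v$ of $Z_0$. From \eqref{eq:delta} and $\lambda(\kappa+2\alpha)=2\alpha$ we get
\begin{equation}\label{eq:Es}
\E s=\lambda(\bar u+\bar v)+2\alpha\delta .
\end{equation}
We will also use the constant
\begin{equation}\label{eq:e}
e=\lambda\Big(\omega+\frac\alpha2\Big)-\alpha=\lambda\Big(\omega-\frac{r(1+k)}4\Big)=\frac{r\lambda(3k-1)^+}4\ \ge 0 .
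\end{equation}

\begin{lemma}\label{lem:gsp}
Mechanism~\ref{mec:ran} is group strategyproof.
\end{lemma}
\begin{proof}
For a left position $x$, let
\[
\Phi(x)=\lambda(\bar u+\bar v)+2\alpha(x-X_0/2)^++2\nu(x-X_2)^+ .
\]
Since $\delta+(x-X_0/2-\delta)^+=\max\{\delta,x-X_0/2\}$, equation \eqref{eq:Es} gives
\begin{equation}\label{eq:Phi}
\E g(x)\ge\Phi(x)+2\omega(x-X_1)^+
\end{equation}
for any reports. By \eqref{eq:delta}, equality holds when $x\ge m$, and hence for every left agent when all reports are true. The mirror statement holds on the right. Consider a joint lie, and mark the new quantities with primes.

\textbf{Case 1.} $X_0'<X_0$ or $Z_0'<Z_0$. Then $d=\max\{\bar u-\bar u',\bar v-\bar v'\}$ is positive. Say $d=\bar u-\bar u'$, the other case being the same. Then $X_0'<X_0$, so $X'=X_0'=X_1'<X$. An agent at $X$ is therefore in the group. By \eqref{eq:Phi}, its equality case, and $X_1\ge X_0$,
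\[
\E g(X)\le\lambda(\bar u+\bar v)+2(X-\bar u),\qquad
\E g'(X)\ge\lambda(\bar u'+\bar v')+2(X-\bar u').
\]
The cost of this agent rises by at least $2d-2\lambda d\ge0$.

\textbf{Case 2.} $X_0'\ge X_0$ and $Z_0'\ge Z_0$. For a left agent at $x$, write
\[
\Phi(x)=\lambda\bar v+\big[\lambda(\omega+\tfrac\alpha2)X_0+2\alpha(x-X_0/2)^+\big]+\nu\big[\lambda X_2+2(x-X_2)^+\big].
\]
The first bracket has slope at least $e\ge0$ in $X_0$. The second changes only if $X_2'>X_2$. In that case $X_2=X\ge x$, so it increases. Thus $\Phi'(x)\ge\Phi(x)$.

By \eqref{eq:Phi}, a left agent at $x$ can gain only if $X_1<x$ and $X_1<X_1'$. These conditions force $X_1=(A+t)/2$ and $t'>t$. The same holds on the right. So if anyone gains, then $m'=t'>t\ge m$, and an agent at position $m$ is in the group. That agent does not gain, because $m\le X_1$ and $m\le Z_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ru}]
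By Lemma~\ref{lem:gsp}, it remains to verify \eqref{eq:apx}. We bound $T=\max\{-m,X-2u,Z-2v\}$ on each edge.
\begin{itemize}
\item On the first edge, $X-2X_1=\max\{-X,X-A-t\}\le-m$, and similarly for $Z$. So $T=-m$.
\item On the second edge, let $\Delta=(X-X_0)+(Z-Z_0)$. Since $\delta\le m$ and $\delta\le\Delta$, we have $T+2\delta=\max\{2\delta-m,\,X-X_0,\,Z-Z_0\}\le\Delta$.
\item On the third edge, $X-2X_2=\max\{-X,X-A\}\le0$, and similarly for $Z$. So $T\le0$.
\end{itemize}
Combine these bounds with \eqref{eq:Es}, \eqref{eq:e} and $X_2+Z_2\le D/2$:
\[
\E[s+T]\le\lambda(\bar u+\bar v)+\alpha\Delta-\omega m
\le e(X_0+Z_0)+\lambda\nu\frac D2+\alpha(X+Z)-\omega m .
\]
Either $e=0$, or $\mu=\theta$ and $X_0+Z_0\le D/2+\theta$. Also $e+\lambda\nu=\lambda(1-\frac{r(3-k)}4)$. So the first two terms sum to at most the right side of \eqref{eq:bal}, which equals $\beta$. Since $\omega\ge\kappa$, inequality \eqref{eq:apx} follows.
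\end{proof}

The matching lower bound uses one profile and one deviation by each block.

\begin{theorem}\label{thm:rl}
If $A\ge B$, $|N_1|\ge2$ and $|N_2|\ge1$, then every randomized strategyproof mechanism has approximation ratio at least $\rr$ for the maximum cost.
\end{theorem}
\begin{proof}
Consider a strategyproof $r$-approximation. Fix $\tau\in(0,1)$ and put
\[
A'=\tau A,\qquad B'=\tau B,\qquad x=\tau\theta,\qquad X=\frac{A'+x}2,\qquad Z=\frac{B'+x}2 .
\]
Since $\theta\le A/3$ and $\theta\le B$, we have $x\le X/2$ and $x\le Z$. In the profile $\langle x,X,Z\rangle$, block 1 can report $0$, block 2 can report $A'$, and block 3 can report $B'$. The smallest positions in the resulting profiles are $0$, $x$ and $x$, respectively. Apply \eqref{eq:mid} to each of them, using $x\le X/2$ for the first. Strategyproofness then gives, at $\langle x,X,Z\rangle$,
\begin{align*}
\E s\le\E g(x)&\le R(X,Z),\\
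\E g(X)&\le R(A',Z)+(1-\kappa)x,\\
\E h(Z)&\le R(X,B')+(1-\kappa)x .
\end{align*}
Taking expectations in \eqref{eq:key} yields
\[
\lambda(X+Z)\le\beta+\alpha(X+Z)+\frac{\lambda\alpha}2(A'+B'-X-Z)+\lambda(1-\kappa)x .
\]
Substitute $X+Z=\tau(D/2+\theta)$ and $A'+B'-X-Z=\tau(D/2-\theta)$, and let $\tau\to1$:
\[
\beta\ge\Big(\lambda-\alpha-\frac{\lambda\alpha}2\Big)\frac D2+\Big(\lambda\kappa-\alpha+\frac{\lambda\alpha}2\Big)\theta .
\]
This is \eqref{eq:bal}, so $r\ge\rr$.
\end{proof}

\section{Maximum Cost for $L=0$}\label{sec:zero}

The bounds of \cite{CLQW} concern the worst position of the obstacle. We now maximize our ratios over $o$.

\begin{corollary}\label{cor:zero}
Let $L=0$ and $k\in[0,1)$, and suppose that there are at least three agents and both regions are occupied. In the worst case over $o$, the optimal ratio of deterministic strategyproof mechanisms is
\[
\frac{2(1+k)}{1+k+k^2+\sqrt{k-k^3+k^4}} .
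\]
For randomized mechanisms, whether strategyproof or group strategyproof, it is
\[
\frac4{3+k}\quad\text{if }k\le\tfrac13,\qquad\qquad \frac{8(1+k)}{7+4k+5k^2}\quad\text{if }k>\tfrac13 .
\]
\end{corollary}
\begin{proof}
Some region has two agents, and $o$ can be chosen to make it the longer one. By Theorems~\ref{thm:du}--\ref{thm:rl}, it therefore suffices to maximize $\rd$ and $\rr$ over $A\ge B$ with $A+B=1$.

Adding the equations in \eqref{eq:caps} gives
\begin{equation}\label{eq:W}
u_0+v_0\le D\Big(1-\frac{1-\kappa}{2-\alpha-\kappa}\Big),
\end{equation}
with equality when $A=B$. So $\rd$ is largest at $A=B$. There, with $D=1$, condition \eqref{eq:rdet} becomes
\[
(1+3k^2)r^2-4(1+k+k^2)r+4(1+k)\le0 .
\]
The left side is positive at $r=1$ and nonpositive at $r=\frac2{1+k}$. Hence $\rd$ is the smaller root, which is the stated expression.

For $k\le\frac13$, the ratio $\rr$ does not depend on $o$. For $k>\frac13$, it increases with $\theta$, whose largest value $D/4$ is reached at $A=3B$. Substitute into \eqref{eq:rran}.
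\end{proof}

\paragraph{Deterministic mechanisms.} At the values of $k$ in Table~\ref{tab}, the grid estimates of \cite[Table~1]{CLQW} are within $3\cdot10^{-4}$ of our formula. Those numbers were thus correct, although the argument for them used the characterization.

To compare upper bounds, let $0<k<1$ and let $\hat c\in(0,1)$ be the parameter of \textsc{TwoExtremeRestrict}. The guarantee in \cite[Theorem~6]{CLQW} is a maximum of four terms, and $\hat c$ is chosen to make two of them equal:
\[
\hat r=\frac{2(1-\lambda\hat c)}{1+k-\lambda\hat c}=\frac{2(1+2k\hat c)}{2-\lambda\hat c}.
\]
At $r=\hat r$, these equations give $(\lambda-\alpha)(1-\hat c)=\beta$ and $\hat c=\frac{1-\kappa}{2-\alpha}$. In \eqref{eq:W} and in Proposition~\ref{prop:gsp}, the denominator $2-\alpha$ is replaced by a smaller one. Our conditions therefore hold strictly at $\hat r$, and so also at some smaller $r$. For every $k\in(0,1)$, the earlier guarantee is thus strictly improved, even by a deterministic group strategyproof mechanism.

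\paragraph{Randomized mechanisms.} We have $\frac4{3+k}<\frac{4-2k}{3-k}$ for $0<k<1$, and $\frac{8(1+k)}{7+4k+5k^2}<\frac{1+k}{1+k^2}$ for $\frac13<k<1$. So Mechanism~\ref{mec:ran} strictly improves the guarantee of \textsc{RandMaxCost} \cite[Theorem~7]{CLQW} for every $k\in(0,1)$. At $k=0$, the lower bound rises from $\frac65$ to $\frac43$, which shows that \textsc{RandMaxCost} is optimal there.

\section{Conclusion}

We determined the best maximum-cost ratios of deterministic and randomized strategyproof mechanisms for every obstacle, when both regions are occupied and the longer one has at least two agents. In this setting, group strategyproofness costs nothing extra for randomized mechanisms, nor for deterministic ones with $k\le\frac13$.

Three questions remain. The first is the best deterministic group strategyproof ratio for $k>\frac13$. The second is whether one can do better when the longer region has a single agent. The third, reopened by Remark~\ref{rem:char}, is to characterize all strategyproof mechanisms for this problem.

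\end{document}
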